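# Optimal-order approximation with general dictionaries without orthogonalisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a function from point values in the $d$-dimensional span of a dictionary whose Gramian matrix is unknown. Given an orthonormal basis, $\mathcal O(d/\varepsilon)$ random points suffice to come within a factor $1+\varepsilon$ of the best squared $L^2$-error in expectation. Without one, existing methods first estimate the Gramian, which takes more samples than the approximation itself. We show that this step can be omitted. Using draws from densities that are quadratic in the dictionary, and their normalisation constants up to a factor of two, our algorithm achieves the same error with $\mathcal O(d/\varepsilon)$ expected draws *in total*. This order is optimal and holds for every measure and every dictionary. Without any normalisation constants, the condition number $\kappa$ of the Gramian enters only through an additive term of order $\ln\kappa\,\ln\ln\kappa$. In contrast, estimating the Gramian, or merely finding a stable weighted sample, requires $\Omega(d\ln d)$ operations.

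**Key words.** least squares · optimal sampling · Christoffel function · Poisson process

## 1 Introduction

Optimal sampling methods for least squares approximation are formulated in terms of an $L^2$-orthonormal basis. On irregular domains, for enriched bases, and for tangent spaces of nonlinear model classes, one usually knows only a generating system.

Trunschke and Nouy [TN24] propose to estimate its Gramian iteratively, drawing new points from the density induced by the current estimate. They point out that this computation cannot always be moved offline, because a nonlinear method changes the space in every iteration. One should therefore count all drawn points, including those used for orthogonalisation.

This paper asks how much that total count must increase when no orthonormal basis is known. The answer is a constant factor.

### 1.1 Contributions and structure

Section 1.2 specifies the admissible operations and reviews earlier work. Section 2 presents the algorithm.

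Section 3 contains the main result, Theorem 1, which gives the optimal order $d/\varepsilon$ with no logarithmic oversampling and no dependence on the Christoffel function or the condition number. Its proof rests on an inequality for Poisson processes (Lemma 2) that holds for all quadratic forms simultaneously. Theorem 6 shows that this order cannot be reached through the stability inequality underlying the usual least squares analysis.

Section 4 discusses limitations. The lemmas are proved in the appendices.

### 1.2 Setting and related work

**Least squares approximation.** Let $\rho$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$, and let $\|\cdot\|$ be the norm of $L^2(\rho)$. The components of a dictionary $B:\mathcal X\to\mathbb R^D$ span a space $\mathcal V\subseteq L^2(\rho)$ of dimension $d\ge1$. We write $u_{\mathcal V}$ for the orthogonal projection of $u$ onto $\mathcal V$, and
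$$
G:=\int BB^\top\mathrm d\rho,\qquad \kappa:=\frac{\lambda_{\max}(G)}{\lambda_{\min>0}(G)}.
$$
Points $x_i$ with weights $w_i>0$ define an empirical seminorm and an empirical Gramian,
$$
\|f\|_w^2:=\sum_i w_if(x_i)^2,\qquad A:=\sum_iw_iB(x_i)B(x_i)^\top .
$$
The least squares approximation minimises $\|u-v\|_w$ over $v\in\mathcal V$. Its error is usually bounded by combining the stability inequality
$$
c\|v\|^2\le\|v\|_w^2\qquad\text{for all }v\in\mathcal V\tag{1}
$$
with the bound
$$
\mathbb E\|f\|_w^2\le C\|f\|^2\qquad\text{for all }f\in L^2(\rho).\tag{2}
$$

**Access to the measure.** For a matrix $H\succeq0$, put
$$
q_H(x):=B(x)^\top HB(x),\qquad z_H:=\int q_H\,\mathrm d\rho=\operatorname{tr}(HG).
$$
The inverse Christoffel function is $\mathfrak K_G=q_{G^+}$. An algorithm can evaluate $B$, but it accesses $\rho$ only through two operations, for matrices $H$ of its choice.

- A *draw* returns a fresh point with law $z_H^{-1}q_H\rho$, provided $z_H>0$.
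- A *normalisation* returns a number $\hat z_H\in[z_H,2z_H]$. The answer may depend arbitrarily on $\rho$ and on the earlier operations.

These are the densities sampled in [TN24], where the normalisation constants are also estimated.

**Known orthonormal basis.** Independent points from $\mathfrak K_G\rho/d$ satisfy (1) and (2) at sample size $\mathcal O(d\ln d)$ [CM17]. Randomised versions [LS18] of the barrier method [BSS12] remove the logarithm. They achieve
$$
\mathbb E\|u-\hat u\|^2\le(1+\varepsilon)\|u-u_{\mathcal V}\|^2\tag{3}
$$
with $\mathcal O(d/\varepsilon)$ points; see [CP19] and [DCh23, Theorem 1.1]. This order is necessary, already for step functions; see [CP19] and [EGW24, Appendix B]. These algorithms use $G$ at every step.

**Unknown Gramian.** Monte Carlo estimation of $G$ uses $\mathcal O(\|\mathfrak K_G\|_{L^\infty}\ln d)$ points [AC20, Mig21], and this bound may be infinite. The multilevel method of [DC22] requires prior knowledge of nested subspaces. The bounds of [TN24] depend polynomially on the conditioning of $G$.

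The closest quantitative result is due to Herremans and Adcock [HA25], who build on [CLM+15]. They sample from minima of quadratic forms and estimate the normalisation constants. They obtain a two-sided approximation of a regularised Gramian from $\mathcal O(d\ln d\,\ln\|\mathfrak K_G\|_{L^\infty})$ draws. For the approximation problem, Theorem 1(a) removes both logarithms.

**Origin of the techniques.** We use several known ideas.

- Successively halving a ridge parameter is standard in leverage score sampling [KLM+14, RCCR18].
- Recycling points and drawing only from the increment of a density appears, for known orthonormal bases, in [ABC19]. Our weights resemble the balance heuristic [VG95].
- Realising adaptive draws inside one Poisson process is the method of soft local times [PT15].
- The potential in the proof of Lemma 2 is the lower barrier of [BSS12], used in expectation as in [LS18, DCh23].
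- The last stage is an averaged Kaczmarz method (cf. [EGW24]), analysed by the telescoping argument of online regression [CLW96].

The new step is to run two procedures on the same Poisson process: our algorithm, which does not know $G$, and a barrier procedure, which does. The second exists only in the proof, where it bounds the cost of the first.

## 2 Iterative refinement with recycled points

We retain (2) but replace (1) by the weaker requirement
$$
\mathbb E\operatorname{tr}(A^{-1}G)\le Cd.\tag{4}
$$
This allows $A$ to underestimate $G$ severely in a few directions. The density $q_{A^{-1}}$ favours exactly those directions, so a final Kaczmarz pass can correct the resulting error.

There are two variants. Variant (a) uses draws and normalisations. Variant (b) uses only draws and is given the dimension $d$.

### 2.1 Initialisation

Variant (a) starts with an empirical Gram–Schmidt process. It draws a point only when the empirical norm of the current residual is much smaller than its true norm.

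> **Algorithm 1.** Set $A=Q=0\in\mathbb R^{D\times D}$ and $\mathcal I=\emptyset$. For $l=1,\dots,D$:
>
> 1. Let $c$ minimise $c^\top Ac$ among vectors supported in $\mathcal I\cup\{l\}$ with $c_l=1$. Request $\hat z:=\hat z_{cc^\top}$.
> 2. If $\hat z=0$, go to the next $l$. Otherwise, if $c^\top Ac\ge\hat z/16$, add $l$ to $\mathcal I$ and go to the next $l$.
> 3. Draw $x$ from the density proportional to $(c^\top B)^2$, and generate an independent standard exponential variable $\xi$. Update
> $$Q\leftarrow Q+\xi cc^\top/\hat z,\qquad\text{then}\qquad A\leftarrow A+B(x)B(x)^\top/q_Q(x),$$
> and return to step 1.
>
> Return $\mathcal I$ and the principal submatrix $P:=A_{\mathcal I\mathcal I}$.

### 2.2 Iterative refinement

The refinement uses batches of roughly $z_H$ points. A *batch with index $j\ge1$ for $H$* is generated as follows.

- In variant (a), request $\hat z_H$ and draw a $\operatorname{Poisson}(\hat z_H)$ number of points from $z_H^{-1}q_H\rho$.
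- In variant (b), put $m_j:=2+\lceil\ln j\rceil$ and $h:=\|B\|_2^2$, where $h$ always refers to the original dictionary. Draw repeatedly from the density proportional to $q_H+m_jh$. Keep each point $x$ with probability $q_H(x)/(q_H(x)+m_jh(x))$, and stop at the $m_j$-th rejection. The batch consists of the kept points.

The next algorithm gradually replaces a given matrix $P$ by an empirical Gramian.

> **Algorithm 2.** The input is $P\succ0$ and a damping exponent $\beta\in\{0,\frac13\}$. Put $\lambda_j:=2^{-j}$, $A_0:=0$ and $M_0:=Q_0:=P^{-1}$. For $j=1,2,\dots$:
>
> 1. Set $H_j:=(A_{j-1}+\lambda_jP)^{-1}-M_{j-1}$ and $Q_j:=Q_{j-1}+H_j$.
> 2. Generate a batch $X_j$ with index $j$ for $H_j$. Give each $x\in X_j$ the weight $\lambda_j^\beta/q_{Q_j}(x)$, and set
> $$A_j:=A_{j-1}+\lambda_j^\beta\sum_{x\in X_j}\frac{B(x)B(x)^\top}{q_{Q_j}(x)},\qquad M_j:=(A_j+\lambda_jP)^{-1}.$$
> 3. If $\operatorname{tr}(A_jM_j)\ge d-\frac12$, set $J:=j$ and return $A:=A_J$ with its weighted points.

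Variant (b) is initialised by running Algorithm 2 with input $(I_D,0)$. The output $A$ has rank $d$. We choose a set $\mathcal I$ of $d$ indices with $A_{\mathcal I\mathcal I}\succ0$ and put $P:=A_{\mathcal I\mathcal I}$.

### 2.3 Averaging

After either initialisation, we replace the dictionary by the basis $(B_l)_{l\in\mathcal I}$.

> **Algorithm 3.** For $i=1,\dots,i_\varepsilon:=\lceil\log_2(2/\varepsilon)\rceil$:
>
> 1. Run Algorithm 2 afresh with input $(P,\frac13)$ to obtain $A$ and $\|\cdot\|_w$. If $i=1$, let $u_0$ be the corresponding least squares approximation of $u$.
> 2. Put $\eta:=2^{-i}$ and generate a batch $y_1,\dots,y_n$ with index $1$ for $64\eta^{-1}A^{-1}$.
> 3. Starting from $v_0:=u_{i-1}$, compute
> $$v_k:=v_{k-1}+\eta\,(u-v_{k-1})(y_k)\frac{B^\top A^{-1}B(y_k)}{q_{A^{-1}}(y_k)},\qquad u_i:=\frac1{n+1}\sum_{k=0}^nv_k.$$
>
> Return $\hat u:=u_{i_\varepsilon}$.

The points do not depend on $u$, and $\hat u\in\mathcal V$ is linear in the values of $u$ at these points.

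## 3 Theory

From now on, $C$ denotes a universal constant that may change from line to line.

### 3.1 Total sample complexity

**Theorem 1.** *For every measure $\rho$, dictionary $B$ and $\varepsilon\in(0,1]$, both variants terminate almost surely and satisfy*
$$
\mathbb E\|u-\hat u\|^2\le(1+\varepsilon)\|u-u_{\mathcal V}\|^2\qquad\text{for all }u\in L^2(\rho).
$$
*Their expected costs, including initialisation, are as follows.*

*(a) Variant (a) uses at most $Cd/\varepsilon$ draws and $D+Cd/\varepsilon$ normalisations.*

*(b) Variant (b) uses no normalisations and at most $C(d/\varepsilon+\Lambda\ln\Lambda)$ draws, where $\Lambda:=2+\ln\kappa$. It does not need to know $\kappa$.*

We first fix coordinates for the analysis. After removing a null set, we can write $B=Wb$, where $b:\mathcal X\to\mathbb R^d$ is an orthonormal basis and $W$ has full column rank. A matrix $H$ defining a density becomes $W^\top HW$, and a Gramian $W\tilde AW^\top$ becomes $\tilde A$.

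For square $W$, Algorithms 2 and 3 keep their form under this change. So does the initialisation of variant (b) for any $W$, with $I_D$ replaced by $(W^\top W)^{-1}$, because
$$
W^\top(W\tilde AW^\top+\lambda I_D)^{-1}W=\big(\tilde A+\lambda(W^\top W)^{-1}\big)^{-1}.
$$
In the following lemmas all matrices are expressed in these coordinates, so that $q_H=b^\top Hb$ and $z_H=\operatorname{tr}H$. We measure the quality of $P\succ0$ by
$$
\tau(P):=\operatorname{tr}P^{-1}+\operatorname{tr}P^{1/2}\ge d.
$$
Variant (b) is unaffected by rescaling $\rho$, so in that variant we assume $\int h\,\mathrm d\rho=1$. We use the convention $0/0=0$.

**Lemma 2.** *Let $\Pi$ be a Poisson process on $\mathcal X\times(0,\infty)$ with intensity $\rho\otimes\mathrm ds$. Fix $Q_0\succeq0$ and put $\Pi_0:=\{(x,s)\in\Pi:s>q_{Q_0}(x)\}$. There is a random variable $T\ge0$, determined by $\Pi$, such that $\mathbb ET\le11d+\operatorname{tr}Q_0$ and, almost surely,*
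$$
\operatorname{tr}Q\le4T+4\sum_{(x,s)\in\Pi_0}\Big(\frac{q_Q(x)}s-1\Big)_+\qquad\text{for all }Q\succeq0.\tag{5}
$$

Our draws can be realised as the points of $\Pi_0$ below the graph of a growing quadratic form, whose trace measures the cost. The algorithms raise this form only slightly at points already found. The sum in (5) is therefore small, which bounds the cost.

**Lemma 3.** *Algorithm 1 makes $N$ draws and $N+D$ normalisations, where $\mathbb EN\le88d$. Almost surely $(B_l)_{l\in\mathcal I}$ is a basis of $\mathcal V$ and $P\succ0$. Moreover, $\mathbb E\tau(P)\le43d$.*

**Lemma 4.** *Fix $P\succ0$ and condition on any earlier operations. Algorithm 2 terminates almost surely. With $Z:=\operatorname{tr}Q_J$, its output satisfies*
$$
A\succ0,\qquad\operatorname{tr}A^{-1}\le2Z,\qquad J\le2+\log_2(\|P\|_2Z),\qquad\mathbb E\sum_{j\le J}|X_j|\le2\,\mathbb EZ.
$$

*(i) If $\beta=0$, then $\mathbb EZ+\mathbb E\tau(A)\le C(d+\operatorname{tr}P^{-1})$.*

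*(ii) If $\beta=\frac13$, then $\mathbb EZ\le C\tau(P)$, and $\mathbb E\|f\|_w^2\le8\|f\|^2$ for every $f\in L^2(\rho)$.*

**Lemma 5.** *In iteration $i$ of Algorithm 3, conditionally on everything preceding step 2,*
$$
\mathbb E\|u_i-u_{\mathcal V}\|^2\le\tfrac1{32}\|u_{i-1}-u_{\mathcal V}\|_w^2+2^{-i}\|u-u_{\mathcal V}\|^2 .
$$

These lemmas are proved in Appendices A to D.

*Proof of Theorem 1.* **Error.** Put $r:=u-u_{\mathcal V}$ and $E_i:=\mathbb E\|u_i-u_{\mathcal V}\|^2$. The function $u_0-u_{\mathcal V}$ is the empirical orthogonal projection of $r$ onto $\mathcal V$, so $\|u_0-u_{\mathcal V}\|_w\le\|r\|_w$. Lemmas 4(ii) and 5 give $E_1\le\frac34\|r\|^2$.

For $i\ge2$, the function $u_{i-1}$ is fixed before the new weighted points are drawn. The same lemmas therefore give
$$
E_i\le\tfrac14E_{i-1}+2^{-i}\|r\|^2.
$$
By induction $E_i\le2^{1-i}\|r\|^2$, and Pythagoras' theorem yields (3).

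**Cost of the initialisation.** For variant (a), this is Lemma 3.

In variant (b), the input $I_D$ becomes a matrix $P_0$ with $\operatorname{tr}P_0^{-1}=\operatorname{tr}G=1$ and $\|P_0\|_2=\lambda_{\min>0}(G)^{-1}\le d\kappa$. By Lemma 4(i), $\mathbb EZ\le Cd$ and the expected number of kept points is at most $Cd$. Since $J\le2+\log_2\kappa+\log_2(dZ)$, the number of rejected points is
$$
\sum_{j\le J}m_j\le J(3+\ln J)\le C\big(\Lambda\ln\Lambda+\sqrt{dZ}\big).
$$
Its expectation is at most $C(\Lambda\ln\Lambda+d)$. In both variants the initialisation returns $P$ with $\mathbb E\tau(P)\le Cd$.

**Cost of Algorithm 3.** By Lemma 4(ii), each call of Algorithm 2 has $\mathbb EZ\le Cd$. It thus keeps at most $Cd$ points on average, and its output satisfies (4). Since $\|P\|_2\le\tau(P)^2$, the number of its normalisations or rejections is at most
$$
J(3+\ln J)\le C(\tau(P)^2Z)^{1/3}\le C(\tau(P)+Z),
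$$
which also has expectation at most $Cd$.

By (8) in Appendix C, the batch in iteration $i$ has expected size at most $128\cdot2^i\,\mathbb E\operatorname{tr}A^{-1}\le C2^id$. It costs in addition one normalisation or two rejections. Summing over $i$ and using $2^{i_\varepsilon}\le4/\varepsilon$ completes the proof. ∎

### 3.2 Stability requires a logarithmic factor

**Theorem 6.** *Fix $K\ge1$, and let $B(x)=x$ on $\mathcal X=\{-1,1\}^d$. There is a sequence $p_d\to0$ with the following property. For every algorithm using at most $n:=\lfloor d\ln d/(512K)\rfloor$ draws and normalisations, there are a finite measure $\rho$ and admissible answers to the normalisations for which its output $A$ satisfies*
$$
\mathbb P\big[A\succeq G\ \text{ and }\ \operatorname{tr}A\le K\operatorname{tr}G\big]\le p_d.
$$

This event includes every framing $G\preceq A\preceq KG$. Moreover, suppose that weighted points satisfy (2), and satisfy (1) with probability bounded away from zero. By Markov's inequality, their rescaled empirical Gramian then belongs to the event with probability bounded away from zero, for a suitable fixed $K$. Both tasks therefore need $\Omega(d\ln d)$ operations, whereas approximation with $\varepsilon=1$ needs $\mathcal O(d)$.

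*Proof.* Put $a:=8K$ and $m:=d^{1/4}$. Take independent variables $N_x\sim\operatorname{Poisson}(m2^{-d})$ and define
$$
\rho(\{x\}):=2^{-d}+\frac adN_x,\qquad\text{so that}\qquad G=I+\frac ad\sum_xN_xxx^\top .
$$
When the $k$-th draw, for a matrix $H_k$, returns $x_k$, we also reveal $N_{x_k}$ and $t_k:=\xi_k/z_{H_k}$. Here the $\xi_k$ are independent standard exponential variables. For now, we answer each normalisation by
$$
\hat z_H:=2\Big(\operatorname{tr}H+\frac ad\sum_{x\text{ already drawn}}N_xq_H(x)\Big).
$$

The joint density of $(x_k,t_k)$ is $q_{H_k}(x_k)\rho(\{x_k\})e^{-t_kz_{H_k}}$. Put $Q:=\sum_kt_kH_k$, summed over the draws so far. For an undrawn $x$, the likelihood depends on $N_x$ only through the factor $\exp(-aN_xq_Q(x)/d)$. Given everything revealed, these $N_x$ are therefore independent Poisson variables with means
$$
m2^{-d}\exp(-aq_Q(x)/d)\le m2^{-d}.\tag{6}
$$

Our answer is admissible whenever $\frac ad\sum_{x\text{ undrawn}}N_xq_H(x)\le\operatorname{tr}H$. Under the uniform distribution, $q_H$ has mean $\operatorname{tr}H$ and second moment at most $3(\operatorname{tr}H)^2$. By (6) and Markov's inequality for the square, one answer is inadmissible with probability at most $a^2(m^2+3m)/d^2$. The probability that any answer is inadmissible is thus at most $4a^2nd^{-3/2}=o(1)$.

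With probability $1-o(1)$ we also have
$$
\operatorname{tr}G=d+a\sum_xN_x\le2d,\qquad\operatorname{tr}Q\le\sum_{k\le n}\xi_k\le2n.
$$
It therefore suffices to consider runs that end with $A\succeq0$, $\operatorname{tr}A\le2Kd$ and $\operatorname{tr}Q\le2n$. For large $d$, Markov's inequality shows that at least $2^d/4$ undrawn points satisfy both $x^\top Ax\le ad$ and $q_Q(x)\le8n$. If one of them has $N_x\ge1$, then $x^\top Gx\ge d+ad$, and $A\not\succeq G$. By (6), the conditional probability that none of them does is at most
$$
\exp\big(-\tfrac m4e^{-8an/d}\big)\le\exp(-d^{1/8}/4).
$$

Replacing inadmissible answers by exact ones changes the success probability by $o(1)$. All bounds are uniform over algorithms, so averaging over $(N_x)$ yields the required measure. ∎

## 4 Discussion

Approximation in the span of a general dictionary has the same order of sample complexity as approximation with a known orthonormal basis. It is strictly cheaper than orthogonalisation.

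**Sampling.** As in [TN24], a draw has unit cost, and we do not address how to implement it. If changing the density is expensive, variant (b) has an advantage. By Lemma 4 and Jensen's inequality, it uses only $\mathcal O(\ln(2d\kappa)+\ln(2d)\ln(2/\varepsilon))$ distinct densities on average.

**Practical implementation.** The analysis assumes exact arithmetic. The constants have not been optimised, and we report no numerical experiments. In finite precision one would want a regularised version whose cost depends on the numerical dimension, as in [HA25].

**Analysis.** Variant (b) has the optimal order whenever $\Lambda\ln\Lambda=\mathcal O(d/\varepsilon)$. We do not know whether the additive term can be removed altogether. We also do not know whether the plain least squares approximation $u_0$ is already quasi-optimal.

## References

[ABC19] B. Arras, M. Bachmayr, A. Cohen. Sequential sampling for optimal weighted least squares approximations in hierarchical spaces. *SIAM J. Math. Data Sci.* 1 (2019).

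[AC20] B. Adcock, J. M. Cardenas. Near-optimal sampling strategies for multivariate function approximation on general domains. *SIAM J. Math. Data Sci.* 2 (2020).

[BSS12] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).

[CLM+15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS* (2015).

[CLW96] N. Cesa-Bianchi, P. M. Long, M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Netw.* 7 (1996).

[CM17] A. Cohen, G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3 (2017).

[CP19] X. Chen, E. Price. Active regression via linear-sample sparsification. *COLT* (2019).

[DC22] M. Dolbeault, A. Cohen. Optimal sampling and Christoffel functions on general domains. *Constr. Approx.* 56 (2022).

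[DCh23] M. Dolbeault, M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.

[EGW24] E. N. Epperly, G. Goldshlager, R. J. Webber. Randomized Kaczmarz with tail averaging. arXiv:2411.19877.

[HA25] A. Herremans, B. Adcock. Refinement-based Christoffel sampling for least squares approximation in non-orthogonal bases. arXiv:2510.08461.

[KLM+14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS* (2014).

[LS18] Y. T. Lee, H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *SIAM J. Comput.* 47 (2018).

[Mig21] G. Migliorati. Multivariate approximation of functions on irregular domains by weighted least-squares methods. *IMA J. Numer. Anal.* 41 (2021).

[PT15] S. Popov, A. Teixeira. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* 17 (2015).

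[RCCR18] A. Rudi, D. Calandriello, L. Carratino, L. Rosasco. On fast leverage score sampling and optimal learning. *NeurIPS* (2018).

[TN24] P. Trunschke, A. Nouy. Optimal sampling for least squares approximation with general dictionaries. arXiv:2407.07814.

[VG95] E. Veach, L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH* (1995).

## A Proof of Lemma 2

**Exploring a Poisson process.** We recall the construction of [PT15, Section 4]. Suppose that, conditionally on the past, the points of $\Pi$ above the graph of a function $g$ form a Poisson process with intensity $\rho\otimes\mathrm ds$. Choose $H\succeq0$ based on the past. On $\{q_H>0\}$, assign to each such point $(x,s)$ the time $(s-g(x))/q_H(x)$. This gives a Poisson process in time with rate $z_H$ and independent marks of law $z_H^{-1}q_H\rho$. We use two moves.

- A *strip move* of length $t$ replaces $g$ by $g+tq_H$ and reveals the points between the two graphs. Their $x$-coordinates form a Poisson process with intensity $tq_H\rho$.
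- A *point move*, for $z_H=1$, replaces $g$ by $g+\xi q_H$, where $\xi$ is the first arrival time. It reveals a single point, which lies on the new graph. The variable $\xi$ is standard exponential, and the $x$-coordinate is independent of it with law $q_H\rho$.

By the memoryless property, after either move the points above the new graph are again conditionally Poisson with intensity $\rho\otimes\mathrm ds$.

**The barrier procedure.** We construct points $(x_k,s_k)\in\Pi_0$, $k\le T$, such that
$$
F_T:=\sum_{k\le T}\frac{b(x_k)b(x_k)^\top}{s_k}\succeq\frac14I.
$$
This proves (5), because $\operatorname{tr}Q\le4\operatorname{tr}(QF_T)=4\sum_{k\le T}q_Q(x_k)/s_k$.

Start with $F_0:=0$, $\ell_0:=-\frac14$ and the graph of $q_{Q_0}$. After $k$ steps, suppose that the graph is that of $q_{Q_k}$, that $F_k\succ\ell_kI$ and that $\ell_k<\frac14$. Put
$$
\Phi_k:=\operatorname{tr}(F_k-\ell_kI)^{-1},\qquad\delta_k:=\min\Big\{\frac1{1+\operatorname{tr}Q_k+2\Phi_k},\ \frac14-\ell_k\Big\},\qquad\ell_{k+1}:=\ell_k+\delta_k.
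$$
Every eigenvalue of $F_k-\ell_kI$ is at least $1/\Phi_k\ge2\delta_k$. Hence $R:=(F_k-\ell_{k+1}I)^{-1}$ is positive definite, and comparing eigenvalues gives
$$
\operatorname{tr}R\le2\Phi_k,\qquad\operatorname{tr}R\le\Phi_k+\delta_k\operatorname{tr}R^2.
$$

Make a point move with $H:=R^2/\operatorname{tr}R^2$. It yields $Q_{k+1}:=Q_k+\xi H$ and a point with $s_{k+1}=q_{Q_{k+1}}(x_{k+1})$. Set $F_{k+1}:=F_k+b(x_{k+1})b(x_{k+1})^\top/s_{k+1}$, so that $F_{k+1}\succ\ell_{k+1}I$. By the Sherman–Morrison formula,
$$
\Phi_{k+1}=\operatorname{tr}R-\frac{q_{R^2}(x_{k+1})}{s_{k+1}+q_R(x_{k+1})}.
$$
The Cauchy–Schwarz inequality, applied jointly in $\xi$ and $x$, bounds the conditional expectation of the last fraction from below:
$$
\operatorname{tr}R^2\;\mathbb E_\xi\!\int\frac{q_H^2}{q_{Q_k}+\xi q_H+q_R}\,\mathrm d\rho\ \ge\ \frac{\operatorname{tr}R^2}{\operatorname{tr}Q_k+1+\operatorname{tr}R}\ \ge\ \delta_k\operatorname{tr}R^2.
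$$
Thus $(\Phi_k)$ is a supermartingale.

**The number of steps.** Let $T$ be the first $k$ with $\ell_k=\frac14$. From then on, freeze the process and put $\delta_k=0$. Since $\ell_{k+1}$ is known after step $k$, the sequence
$$
\sum_{j<k}\delta_j\Phi_j+\big(\tfrac14-\ell_k\big)\Phi_k
$$
is also a supermartingale. It starts at $2d$, so $\mathbb E\sum_j\delta_j\Phi_j\le2d$.

Every step except possibly the last satisfies $1=\delta_k(1+\operatorname{tr}Q_k+2\Phi_k)$, and $\sum_k\delta_k\le\frac12$. For $T_n:=\min\{T,n\}$ it follows that
$$
T_n\le1+\tfrac12(1+\operatorname{tr}Q_{T_n})+2\sum_k\delta_k\Phi_k.
$$
Wald's identity gives $\mathbb E\operatorname{tr}Q_{T_n}=\operatorname{tr}Q_0+\mathbb ET_n$. Hence $\mathbb ET_n\le3+\operatorname{tr}Q_0+8d$, and the claim follows as $n\to\infty$. ∎

## B Proof of Lemma 3

**Number of draws.** Let $c_k$ and $\hat z_k$ be the vector and the normalisation preceding the $k$-th draw. Put $z_k:=\|c_k^\top B\|^2$ and $f_k:=c_k^\top B/\sqrt{z_k}$. The pairs $(x_k,\xi_k)$ have exactly the law produced by point moves with densities $f_k^2$, starting from $g_0=0$. We realise them in this way, so that
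$$
g_n=\sum_{k\le n}\xi_kf_k^2,\qquad s_k=g_k(x_k).
$$
Since $z_k\le\hat z_k\le2z_k$, the weight assigned to $x_k$ satisfies $1/s_k\le w_k\le2/s_k$. A draw occurs only after the test in step 2 has failed. Therefore
$$
\sum_{i<k}\frac{f_k(x_i)^2}{s_i}\le\sum_{i<k}w_if_k(x_i)^2<\frac{\hat z_k}{16z_k}\le\frac18.
$$

For finite $n\le N$, apply Lemma 2 with $Q_0=0$ to the quadratic form $g_n$, whose matrix has trace $\sum_{k\le n}\xi_k$. Only the $n$ revealed points can contribute to the sum in (5). Hence
$$
\sum_{k\le n}\xi_k\le4T+4\sum_{k\le n}\xi_k\sum_{i<k}\frac{f_k(x_i)^2}{s_i}\le4T+\frac12\sum_{k\le n}\xi_k.
$$
Thus $\sum_{k\le N}\xi_k\le8T$. The event $\{k\le N\}$ is independent of $\xi_k$, so $\mathbb EN\le8\,\mathbb ET\le88d$.

Each normalisation is followed by a draw or by the next index $l$. There are therefore $N+D$ normalisations.

**The bound on $\operatorname{tr}P^{-1}$.** In this paragraph we use dictionary coordinates. When an index $l$ is accepted, the Schur complement $c^\top Ac$ is positive. With $\mathcal I':=\mathcal I\cup\{l\}$ and inverses padded by zeros, block inversion gives
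$$
(A_{\mathcal I'\mathcal I'})^{-1}=(A_{\mathcal I\mathcal I})^{-1}+\frac{cc^\top}{c^\top Ac}.
$$
Since $A$ only increases, $A_{\mathcal I\mathcal I}$ stays positive definite. As all drawn points satisfy $B=Wb$, the retained functions are linearly independent in $L^2(\rho)$. A discarded function lies in their span, so they form a basis.

By induction, $P^{-1}$ is bounded above by the sum of the $d$ rank-one terms. Each of them satisfies $z_{cc^\top}/c^\top Ac\le16$. Hence $z_{P^{-1}}\le16d$, which in orthonormal coordinates reads $\operatorname{tr}P^{-1}\le16d$.

**The bound on $\operatorname{tr}P^{1/2}$.** The triangle inequality for the nuclear norm, applied to the matrix with columns $\sqrt{w_k}\,b(x_k)$, gives
$$
\operatorname{tr}\Big(\sum_kw_kb(x_k)b(x_k)^\top\Big)^{1/2}\le\sum_k\sqrt{w_k}\,\|b(x_k)\|_2.\tag{7}
$$
A standard exponential variable satisfies $\mathbb E\psi'(\xi)=\mathbb E\psi(\xi)-\psi(0)$ for increasing, absolutely continuous $\psi$. Take $\psi(t)=2(g_{k-1}+tf_k^2)^{1/2}$. Conditionally on the past, this gives
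$$
\mathbb E\frac{\|b(x_k)\|_2}{\sqrt{s_k}}=2\,\mathbb E\int\|b\|_2\big(\sqrt{g_k}-\sqrt{g_{k-1}}\big)\,\mathrm d\rho.
$$
We sum over $k\le N$ and use $w_k\le2/s_k$, $\int\|b\|_2^2\,\mathrm d\rho=d$ and $\int g_N\,\mathrm d\rho\le8T$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\operatorname{tr}P^{1/2}\le2\sqrt2\,\sqrt{8d\,\mathbb ET}\le27d.\qquad∎
$$

## C Proof of Lemma 4

**The law of a batch.** In both variants there is a random factor $t_j>0$ with the following property. Conditionally on the past and on $t_j$, a batch consists of a $\operatorname{Poisson}(t_jz_H)$ number of independent points with law $z_H^{-1}q_H\rho$. Moreover,
$$
\mathbb E[t_j\mid\text{past}]\le2,\qquad\mathbb E[t_j^{-1}\mid\text{past}]\le2.\tag{8}
$$
In variant (a), take $t_j=\hat z_H/z_H\in[1,2]$.

For variant (b), superpose two independent Poisson processes in time. The first has rate $z_H$ and marks of law $z_H^{-1}q_H\rho$. The second has rate $m_j$ and marks of law $h\rho$. The successive marks, labelled by their process, have the law of the successive draws labelled as kept or rejected. We can thus take for $t_j$ the $m_j$-th arrival time of the second process. It has the gamma distribution with shape and rate $m_j$, whatever the past. Hence $\mathbb Et_j=1$ and $\mathbb Et_j^{-1}=m_j/(m_j-1)\le2$.

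Put $\theta:=\min\{1,\inf_jt_j\}$. In variant (a), $\theta=1$. In variant (b), we generate the whole independent sequence $(t_j)$ in advance. For $a\le e^{-3}$,
$$
\mathbb P[t_j\le a]\le\frac{(m_ja)^{m_j}}{m_j!}\le(ea)^{m_j}\le\frac{(ea)^2}{j^2}.
$$
A union bound gives $\mathbb P[\theta<a]\le Ca^2$. In both variants, therefore, $\mathbb E\theta^{-1}\le\mathbb E\theta^{-3/2}\le C$.

**Matrix inequalities.** Since $A_{j-1}+\lambda_jP\succeq\frac12(A_{j-1}+\lambda_{j-1}P)$, we have $0\prec H_j\preceq M_{j-1}$. Since $A_j\succeq A_{j-1}$, we also have $M_j\preceq M_{j-1}+H_j$. By induction,
$$
M_j\preceq Q_j\preceq2Q_{j-1}.\tag{9}
$$
Put $\nu_j:=\lambda_j\operatorname{tr}(PM_j)=d-\operatorname{tr}(A_jM_j)\in[0,d]$. Then
$$
\operatorname{tr}(A_{j-1}H_j)=\nu_{j-1}-\lambda_j\operatorname{tr}\big(P(A_{j-1}+\lambda_jP)^{-1}\big)\le\nu_{j-1}-\nu_j.\tag{10}
$$

**Application of Lemma 2.** Realise the batches by strip moves in a Poisson process $\Pi$, with graphs
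$$
g_j:=q_{Q_0}+\sum_{k\le j}t_kq_{H_k}\ge\theta q_{Q_j}.
$$
In variant (b), take $\Pi$ independent of $(t_j)$. In both variants, the variable $T$ of Lemma 2 is then independent of $\theta$, and $\mathbb ET\le11d+\operatorname{tr}P^{-1}$.

Fix a finite $n\le J$ and apply (5) to $Q=\theta Q_n/2$. Points above $g_n$ contribute nothing. By (9), a point $(x,s)$ in the $j$-th strip satisfies $s>g_{j-1}(x)\ge\theta q_{Q_j}(x)/2$. Its contribution is therefore at most
$$
\frac{q_{Q_n}(x)}{q_{Q_j}(x)}-1=\sum_{j<k\le n}\frac{q_{H_k}(x)}{q_{Q_j}(x)}.
$$
For fixed $k$, the sum of these terms over all $j<k$ and $x\in X_j$ is at most $\lambda_{k-1}^{-\beta}\operatorname{tr}(A_{k-1}H_k)$. With (10) we obtain
$$
\theta\operatorname{tr}Q_n\le8T+8\sum_{k=1}^n\lambda_{k-1}^{-\beta}(\nu_{k-1}-\nu_k).\tag{11}
$$

If $\beta=0$, the sum telescopes, and
$$
\operatorname{tr}Q_n\le8(T+d)/\theta.\tag{12}
$$

If $\beta=\frac13$, choose the orthonormal basis so that $P=\operatorname{diag}(p_1,\dots,p_d)$. For $k\le n$ we have both $M_k\preceq(\lambda_kP)^{-1}$ and $M_k\preceq Q_n$. Hence
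$$
\nu_k\le\sum_l\min\{1,2^{-k}p_l(Q_n)_{ll}\}.
$$
Splitting into two geometric series shows that $\sum_{k\ge0}2^{k/3}\min\{1,2^{-k}a\}\le8a^{1/3}$ for all $a\ge0$. By Hölder's inequality, the sum in (11) is thus at most
$$
\sum_{k<n}2^{k/3}\nu_k\le8\sum_l\big(p_l(Q_n)_{ll}\big)^{1/3}\le8(\operatorname{tr}P^{1/2})^{2/3}(\operatorname{tr}Q_n)^{1/3}.
$$
One of the two terms on the right of (11) is at least half the left side. Consequently,
$$
\operatorname{tr}Q_n\le16T/\theta+(128/\theta)^{3/2}\operatorname{tr}P^{1/2}.\tag{13}
$$

**Termination and cost.** Define $Z:=\sup_{n\le J}\operatorname{tr}Q_n$, allowing $J=\infty$ for the moment. By (12) and (13), $Z$ is almost surely finite and its expectation satisfies the bounds in (i) and (ii).

By (9), $\nu_j\le2^{-j}\|P\|_2Z$. The algorithm stops once $\nu_j\le\frac12$, and $\|P\|_2Z\ge1$. Hence $J\le2+\log_2(\|P\|_2Z)$ and $Z=\operatorname{tr}Q_J$.

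At termination, the positive matrix $\lambda_JP^{1/2}M_JP^{1/2}$ has trace at most $\frac12$. This implies $A\succeq\lambda_JP$, and so $A^{-1}\preceq2M_J\preceq2Q_J$.

The event $\{j\le J\}$ and the matrices $H_j,Q_j$ are determined before the $j$-th batch. Thus (8) gives
$$
\mathbb E\sum_{j\le J}|X_j|\le2\,\mathbb E\sum_{j\le J}\operatorname{tr}H_j\le2\,\mathbb EZ.
$$

**The remaining bounds.** Let $\beta=0$. We combine (7) and (8) with the inequality $q_{H_j}/\sqrt{q_{Q_j}}\le2(\sqrt{q_{Q_j}}-\sqrt{q_{Q_{j-1}}})$ to get
$$
\mathbb E\operatorname{tr}A^{1/2}\le2\,\mathbb E\int\|b\|_2\sum_{j\le J}\frac{q_{H_j}}{\sqrt{q_{Q_j}}}\,\mathrm d\rho\le4\sqrt{d\,\mathbb EZ}.
$$
Together with $\operatorname{tr}A^{-1}\le2Z$, this proves (i).

Let $\beta=\frac13$. From (8) and $q_{H_j}\le q_{Q_j}$,
$$
\mathbb E\|f\|_w^2\le2\,\mathbb E\sum_{j\le J}2^{-j/3}\int f^2\frac{q_{H_j}}{q_{Q_j}}\,\mathrm d\rho\le8\|f\|^2,
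$$
which proves (ii). ∎

## D Proof of Lemma 5

Put $r:=u-u_{\mathcal V}$, $e_k:=v_k-u_{\mathcal V}$ and $z:=\operatorname{tr}A^{-1}$. Condition also on the batch size $n$. For the analysis, append one more independent point $y_{n+1}$ and the corresponding update.

The function $b^\top A^{-1}b(y)$ represents evaluation at $y$ in the empirical inner product on $\mathcal V$, and its squared empirical norm is $q_{A^{-1}}(y)$. Therefore
$$
\|e_{k+1}\|_w^2=\|e_k\|_w^2+\left(\frac{2\eta\,e_k(r-e_k)+\eta^2(r-e_k)^2}{q_{A^{-1}}}\right)(y_{k+1}).
$$
We integrate against $z^{-1}q_{A^{-1}}\rho$, noting that $e_k$ vanishes wherever $q_{A^{-1}}$ does. Since $r\perp\mathcal V$ and $\eta\le1$,
$$
\mathbb E\|e_{k+1}\|_w^2\le\mathbb E\|e_k\|_w^2-\frac\eta z\,\mathbb E\|e_k\|^2+\frac{\eta^2}z\|r\|^2.
$$
Summing over $k=0,\dots,n$ and using convexity gives
$$
\mathbb E\big[\|u_i-u_{\mathcal V}\|^2\mid n\big]\le\frac{z\|e_0\|_w^2}{\eta(n+1)}+\eta\|r\|^2.
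$$
Given its factor $t_1$, the batch size $n$ is Poisson with mean $\mu=64t_1z/\eta$, so $\mathbb E[(n+1)^{-1}\mid t_1]\le1/\mu$. By (8), $\mathbb E(n+1)^{-1}\le\eta/(32z)$. Inserting this bound proves the lemma. ∎
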